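# The Identification Capacity of Channels with Continuous Input at Fixed Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han showed that the identification capacity of a continuous-input channel equals its channel capacity under the strong converse property and growth conditions on the input set and the Fisher information. We ask what its value is when the channel is too rough for these conditions. Let $\mu,\lambda>0$, $\mu+\lambda<1$, be the error probabilities, and put $\Delta=\Phi^{-1}(1-\mu)+\Phi^{-1}(1-\lambda)$. For continuous memoryless channels with compact input alphabet that satisfy a quantizability condition and a Lindeberg condition, the answer is
$$\sup_{X:\ \mathrm Ec(X)\le\Gamma}\left\{I(X;Y)+\frac{\mathrm E\kappa(X)}{\Delta^2}\right\},$$
provided that the local doubly logarithmic Hellinger entropy index $\kappa(x)$ exists. For power-constrained additive noise channels the answer is $C+\kappa/\Delta^2$, with $\kappa$ a lower limit. Here the noise has finite variance, and its log-density is a uniformly continuous function plus one with Lipschitz derivative. Every $\kappa\in(0,\infty)$ occurs for noise arbitrarily close to Gaussian. For parallel Gaussian channels with logarithmically growing noise variances, we obtain water-filling with a ceiling on the water level.

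## 1 Introduction

Ahlswede and Dueck [1] discovered that the number of messages identifiable via a channel is doubly exponential in the blocklength. For discrete memoryless channels the second exponent is the channel capacity, at all error probabilities with $\mu+\lambda<1$ (Han and Verdú [2]). The converse passes through resolvability [3] and counts input distributions, so it depends on the size of the input alphabet.

Han [4] carried this argument to real inputs with a cost constraint. He assumed that the double logarithms of the size of the input set and of the Fisher information are $o(n)$. Burnashev [5] gave sufficient conditions for equality of the two capacities under additive noise. He also showed that the identification capacity of Poisson and Gaussian channels without bandwidth constraint is infinite. Later work sharpened the converse for finite alphabets [6, 7] and studied the second-order term for white Gaussian noise [8]. Colomer, Deppe, Boche and Winter [9] related *deterministic* identification, on the scale $n\log n$, to the Minkowski dimension of the set of square roots of the output distributions.

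In the present paper we determine what happens at the doubly logarithmic boundary suggested by Han's conditions. Our channels are stationary and memoryless. They satisfy the strong converse for transmission, and their resolvability is at most $C$. Nevertheless their identification capacity can be finite, larger than $C$, and dependent on both error probabilities through Gaussian quantiles. To our knowledge, no exact formula of this kind was known.

The mechanism is as follows. Around each transmission codeword one places a cloud of inputs so fine that the receiver learns only $O(1)$ nats about the point sent. A receiver with a *given* point in mind can still test for it. The rate of the transmission code and the doubly exponential rate of the cloud then add. The main work is to show that no code does better.

Section 2 fixes the setting. Section 3 reduces the problem to strong data processing constants of clouds, assuming only quantizability. Section 4 derives the single-letter formula under the Lindeberg condition, as a pair of bounds that meet when $\kappa(x)$ exists. Section 5 treats additive noise and parallel Gaussian channels.

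## 2 Identification capacity with input cost

Let $W:\mathcal X\to\mathcal Y$ be a memoryless channel between standard Borel spaces, whose output distributions $W_x$ are not all equal. Let $c\ge0$ be a measurable cost function, let $\Gamma>\inf c$, and put
$$\mathcal X^n(\Gamma)=\Big\{\mathbf x:\sum_kc(x_k)\le n\Gamma\Big\},\qquad C=C(\Gamma)=\sup_{\mathrm Ec(X)\le\Gamma}I(X;Y)>0 .$$
Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Definition 2.1** An identification code of size $N$ consists of distributions $Q_j$ on $\mathcal X^n(\Gamma)$ and sets $\mathcal D_j\subset\mathcal Y^n$, $1\le j\le N$. Its error probabilities are $\mu_n=\max_jQ_jW^n(\mathcal D_j^c)$ and $\lambda_n=\max_{i\ne j}Q_jW^n(\mathcal D_i)$. The identification capacity $D(\mu,\lambda,\Gamma|W)$ is the supremum of $\liminf\frac1n\log\log N$ over sequences of codes with $\limsup\mu_n\le\mu$ and $\limsup\lambda_n\le\lambda$.

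Throughout, $\mu,\lambda>0$ and $\mu+\lambda<1$, so that $0<\Delta<\infty$. We always have $D(\mu,\lambda,\Gamma|W)\ge C$ [4, Theorem 3.1].

**Definition 2.2** A *$\delta$-quantizer* is a distribution $\nu$ on $\mathcal Y$ together with a finite measurable partition $\mathcal A$ into sets of positive $\nu$-measure, such that $\hat W_x=\sum_{A\in\mathcal A}W_x(A)\nu(\cdot|A)$ satisfies
$$D(W_x\|\hat W_x)\le\delta\,\frac{1+c(x)}{1+\Gamma}\qquad(\forall x).$$

Our standing condition is:

**(A)** A $\delta$-quantizer exists for every $\delta>0$.

No bound is placed on $|\mathcal A|$. Write $[y]$ for the cell containing $y$, and $[V]$ for the restriction of a distribution $V$ to $\mathcal A$. Since $I(X;Y|[Y])\le \mathrm ED(W_X\|\hat W_X)$, every Markov chain $U\to X\to Y$ with $\mathrm Ec(X)\le\Gamma$ satisfies
$$I(U;Y)\le I(U;[Y])+\delta.\tag{2.1}$$
Also $D(W_x\|\nu)=D(W_x\|\hat W_x)+D([W_x]\|[\nu])$. Fixing one quantizer, we obtain $\nu_0$ and $K$ such that
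$$D(W_x\|\nu_0)\le K\frac{1+c(x)}{1+\Gamma},\qquad D(W^n_{\mathbf x}\|\nu_0^n)\le nK\quad(\mathbf x\in\mathcal X^n(\Gamma)).\tag{2.2}$$

For distributions $V_1,\dots,V_n$ on $\mathcal Y$ put
$$J(V_1,\dots,V_n)=H\Big(\frac1n\sum_k[V_k]\Big)-\frac1n\sum_kH([V_k]),$$
and let $J(\mathbf x)=J(W_{x_1},\dots,W_{x_n})$. This is at most the mutual information of the empirical distribution of $\mathbf x$. In particular $J\le C$ on $\mathcal X^n(\Gamma)$.

The following standard facts are all we need about transmission and resolvability. Part (ii) is the soft covering lemma in the form of [7, Lemma 3].

**Lemma 2.1** Fix $0<\delta<1$ and a quantizer, which in (i) and (ii) is a $\delta^2$-quantizer. Let $n$ be large.

(i) There is a distribution $Q$ on $\mathcal Y^n$ with $W^n_{\mathbf x}\{\log(dW^n_{\mathbf x}/dQ)>n(J(\mathbf x)+2\delta)\}\le2\delta$ for all $\mathbf x\in\mathcal X^n(\Gamma)$.

(ii) If $P$ is carried by a subset of $\mathcal X^n(\Gamma)$ on which $J\le j$, then some $\lceil e^{n(j+3\delta)}\rceil$ words of that subset have an average output within $3\delta$ of $PW^n$.

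(iii) For any $V_1,\dots,V_n$ there are $\lceil e^{n(J-\delta)}\rceil$ permutations of the factors of $\prod_kV_k$ that can be discriminated with average error $o(1)$, uniformly in the $V_k$.

*Proof:* Let $A_k\sim[V_k]$ be independent, and let $\hat H$ be the entropy of the type of $A^n$. By Chebyshev's inequality, uniformly in the $V_k$,
$$\frac1n\sum_k\log V_k(A_k)+\hat H-J\to0\quad\text{in probability}.\tag{2.3}$$

(i) Choose a type uniformly, then $A^n$ uniformly in its class, then $Y_k\sim\nu(\cdot|A_k)$. This defines $Q$, and $Q(A^n)\ge(n+1)^{-|\mathcal A|}e^{-n\hat H}$. We have
$$\log\frac{dW^n_{\mathbf x}}{dQ}=\log\frac{dW^n_{\mathbf x}}{d\hat W^n_{\mathbf x}}+\log\frac{W^n_{\mathbf x}(A^n)}{Q(A^n)}.$$
The first term has mean at most $n\delta^2$, and its negative part has mean at most $1$. Apply Markov's inequality to it, and (2.3) to the second term.

(ii) Draw $M=\lceil e^{n(j+3\delta)}\rceil$ words independently from $P$, and delete from each $W^n_{\mathbf x}$ the event in (i). The deleted parts contribute at most $2\delta$ to the distance. By the Cauchy–Schwarz inequality, the rest contributes at most $\frac12(e^{n(j+2\delta)}/M)^{1/2}$ in mean.

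(iii) Under a uniformly random permutation the law of $A^n$ is exchangeable, hence at most $(n+1)^{|\mathcal A|}e^{-n\hat H}$. By (2.3), the information density exceeds $n(J-\delta/2)$ with probability $1-o(1)$. Shannon's random coding bound applies. □

**Corollary 2.1** Under (A), the strong converse for transmission holds, and the resolvability is at most $C$.

*Proof:* By (i), the spectral sup-information rate of every admissible input process is at most $C$. Use [4, Theorems 2.3 and 4.1]. □

## 3 Fundamental theorem

An *$n$-cloud* is a finitely supported distribution $\pi$ on $\mathcal X^n(\Gamma)$. Let $X^n\sim\pi$, let $Y^n$ be the output, and let $V_k$ be the law of $Y_k$. We attach three objects to $\pi$.

* Its *coarse rate* is $I(\pi)=I(T;Y_T)\le C$, where $T$ is uniform on $\{1,\dots,n\}$ and independent of $(X^n,Y^n)$.
* Its *fine rate* is $r(\pi)=-\frac1n\log\eta(\pi)\in[0,\infty]$. Here $\eta(\pi)$ is the strong data processing constant [10], the least $\eta\ge0$ such that $D(\pi'W^n\|\pi W^n)\le\eta D(\pi'\|\pi)$ for all $\pi'\ll\pi$.
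* Its *error region* $\mathcal E(\pi)$ is the set of pairs of error probabilities of randomized tests of $P_{X^nY^n}$ against $P_{X^n}\times P_{Y^n}$.

Let $\mathcal E_n(R)$ be the convex hull of the union of the $\mathcal E(\pi)$ over all $n$-clouds with $I(\pi)+r(\pi)\ge R$.

**Theorem 3.1 (Fundamental theorem)** Assume (A), and let $R>C$.

(i) If the distance from $(\mu,\lambda)$ to $\mathcal E_n(R)$ tends to $0$, then $D(\mu,\lambda,\Gamma|W)\ge R$.

(ii) If $D(\mu,\lambda,\Gamma|W)>R$, then this distance tends to $0$.

We need two lemmas. Part (d) of the first is due to Ahlswede and Gács [10].

**Lemma 3.1** Let $\pi$ be an $n$-cloud and $\eta=\eta(\pi)$.

(a) $I(G;Y^n)\le\eta H(G)$ for every function $G$ of $X^n$.

(b) $D(P_{Y^n}\|\prod_kV_k)\le n^2K\eta$.

(c) For a fixed $\delta$-quantizer, $I(\pi)-\delta\le J(V_1,\dots,V_n)\le I(\pi)$. If $r(\pi)$ is bounded away from $0$, then $J(X^n)-J(V_1,\dots,V_n)\to0$ in mean.

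(d) For independent inputs to a product of channels, $\eta$ is at most the largest constant of the factors.

*Proof:* For (a), take $\pi'=P_{X^n|G}$ and average. Taking $\pi'=P_{X^n|Y^{k-1}}$ gives $I(Y_k;Y^{k-1})\le\eta I(X^n;Y^{k-1})\le\eta nK$, and (b) follows by summation.

The first claim of (c) is (2.1). For the second, let $G$ be $[W_{X_k}]$ rounded to multiples of $1/n$. Then $H(G)\le|\mathcal A|\log(n+1)$, so (a) and Pinsker's inequality give $\mathrm E\|[W_{X_k}]-[V_k]\|\to0$, uniformly in $k$. Now use the uniform continuity of entropy on $\mathcal A$.

For (d), let $\pi=\prod\pi_k$ with largest constant $\eta_0$, and compute under any input law $\pi'$. The chain rule and convexity bound the output divergence by
$$\eta_0\sum_k\mathrm ED(P_{X_k|Y^{k-1}}\|\pi_k)\le\eta_0\sum_k\mathrm ED(P_{X_k|X^{k-1}}\|\pi_k)=\eta_0D(\pi'\|\pi).\qquad\square$$

The next lemma takes the place of the usual counting of input types. It is in the spirit of Ahlswede's wringing technique [11] and Eldan's low-entropy decompositions [12]. The perturbation at the end of its proof is the one used in [13].

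**Lemma 3.2** Let $P_{j,s}$ be distributions with $D(P_{j,s}\|Q)\le K'$, where $1\le j\le N$, $N\ge2$, and $s$ ranges over a finite set. Let $t_s>0$, and write $P_{\omega,s}=\sum_j\omega_jP_{j,s}$. There is a distribution $\omega$ on $\{1,\dots,N\}$ such that
$$\max_j\omega_j\le\frac{\log2+K'\sum_st_s}{\log N},\qquad t_sD(P_{\omega',s}\|P_{\omega,s})\le D(\omega'\|\omega)\quad(\forall s,\ \forall\omega').$$

*Proof:* Let $\omega$ maximize the continuous function
$$\Psi(\omega)=H(\omega)+\sum_st_sD(P_{\omega,s}\|Q).$$
Comparison with the uniform distribution gives $H(\omega)\ge\log N-K'\sum t_s$. Since $H(\omega)\le\log2+(1-\max\omega_j)\log N$, the first claim follows.

For $\omega'\ll\omega$ and small $\epsilon$, write $\omega=\epsilon\omega'+(1-\epsilon)\omega''$. The inequality $\epsilon\Psi(\omega')+(1-\epsilon)\Psi(\omega'')\le\Psi(\omega)$ rearranges to
$$\sum_st_s\big[\epsilon D(P_{\omega',s}\|P_{\omega,s})+(1-\epsilon)D(P_{\omega'',s}\|P_{\omega,s})\big]\le\epsilon D(\omega'\|\omega)+(1-\epsilon)D(\omega''\|\omega).$$
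The last divergence is $O(\epsilon^2)$. Divide by $\epsilon$ and let $\epsilon\to0$. □

*Proof of Theorem 3.1 (i):* We use the index-and-tag scheme of [14], with a point of a cloud as the tag.

By Carathéodory's theorem there are clouds $\pi^1,\pi^2,\pi^3$ with $I(\pi^b)+r(\pi^b)\ge R$, tests $\tau^b$, and weights $p_b$, whose average error pair tends to $(\mu,\lambda)$. Note that $r(\pi^b)\ge R-C>0$. Fix a small $\delta>0$. By Lemma 2.1(iii) and Lemma 3.1(b),(c), there are $M_b\ge e^{n(I(\pi^b)-2\delta)}$ coordinate permutations of $\pi^b$ whose outputs can be discriminated with average error $o(1)$.

A *slot* is a triple $s=(b,l,m)$ with $1\le l\le n$ and $1\le m\le M_b$. Its weight is $w_s=p_b/(nM_b)$. Let $\pi_s,\tau_s$ be $\pi^b,\tau^b$ under the $m$-th permutation. For every message $j\le N=\lceil\exp e^{n(R-3\delta)}\rceil$ and every slot, draw independently $\mathbf X_{j,s}\sim\pi_s$ and $Z_{j,s}$ uniform on $[0,1]$. Put
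$$B_{j,s}=\{\mathbf y:\tau_s(\mathbf X_{j,s},\mathbf y)>Z_{j,s}\},$$
where $\tau_s$ is the probability of accepting the joint law.

To send $j$, choose $s$ with probability $w_s$. Send $(b,l)$ in an admissible header of length $\lceil\delta n\rceil$, which is possible with vanishing error because $C>0$. Then send $\mathbf X_{j,s}$. Decoder $i$ forms the estimate $\hat s$ and accepts if $\mathbf y\in B_{i,\hat s}$.

Let $e_j$ be the probability that $\hat s\ne s$ when $j$ is sent, and put
$$\alpha_j=\sum_sw_sW^n_{\mathbf X_{j,s}}(B_{j,s}^c),\qquad\beta_j=\sum_sw_s\,\pi_sW^n(B_{j,s}).$$
The means of $e_j,\alpha_j,\beta_j$ tend to $0,\mu,\lambda$. The last two have variance at most $\max w_s\le1/n$. Hence, with probability tending to one, at least half of the messages satisfy $e_j=o(1)$, $\alpha_j\le\mu+o(1)$ and $\beta_j\le\lambda+o(1)$.

For $i\ne j$, condition on the sets $B_{i,s}$, and let $F$ be the event
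$$\sum_sw_sW^n_{\mathbf X_{j,s}}(B_{i,s})>\beta_i+\frac1n.$$
We bound its probability by Marton's method [15]. Suppose $\Pr(F)>0$, and let $\pi_s'$ be the law of $\mathbf X_{j,s}$ given $F$. By independence, $\sum_sD(\pi_s'\|\pi_s)\le\log(1/\Pr(F))$. The Pinsker and Cauchy–Schwarz inequalities give
$$\frac1n\le\sum_sw_s\sqrt{\tfrac12\eta(\pi_s)D(\pi'_s\|\pi_s)}\le\Big(\frac12\sum_sw_s^2\eta(\pi_s)\,\log\frac1{\Pr(F)}\Big)^{1/2}.$$
Since $\sum_sw_s^2\eta(\pi_s)\le e^{-n(R-2\delta)}$, we get $\Pr(F)\le\exp(-2n^{-2}e^{n(R-2\delta)})=o(N^{-2})$.

So for some realization, $F$ occurs for no pair and half of the messages are good. These have errors at most $\alpha_j+e_j$ and $\beta_i+1/n+e_j$. Fill in the missing blocklengths by padding with a letter of cost below $\Gamma$. The rate is $(R-3\delta)/(1+\delta)$, and $\delta$ is arbitrary. □

*Proof of Theorem 3.1 (ii):* Let $R_1>R$ be achievable and let $0<8\delta<\min(1,R_1-R)$. For large $n$ there is a code with $\log N\ge e^{n(R_1-\delta)}$ and errors at most $\mu+\delta$ and $\lambda+\delta$.

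Take a $\delta^2$-quantizer. Split $\mathcal X^n(\Gamma)$ into the classes $(b-1)\delta\le J(\mathbf x)<b\delta$, where $1\le b\le b_0=\lfloor C/\delta\rfloor+1$. By passing to a fixed fraction of the messages, we may assume that every $Q_j$ gives positive probability to the same classes, and that its vector of class probabilities is within $\delta$ of one vector $(p_b)$ with the same support.

Apply Lemma 2.1(ii) in each class, with $M_b=\lceil e^{n(b+3)\delta}\rceil$. We obtain slots $s=(b,m)$, weights $w_s=p_b/M_b$, and words $\mathbf x_{j,s}$ in class $b$, such that
$$\Big\|Q_jW^n-\sum_sw_sW^n_{\mathbf x_{j,s}}\Big\|\le4\delta.\tag{3.1}$$

Apply Lemma 3.2 to $P_{j,s}=W^n_{\mathbf x_{j,s}}$, with $K'=nK$ and $t_s=e^{n(R_1-(b+5)\delta)}$. Since $\sum_st_s\le2b_0e^{n(R_1-2\delta)}$, we have $\max_j\omega_j\to0$.

Let $U,U'$ be independent with law $\omega$, and let $\pi_s$ be the law of $\mathbf x_{U,s}$. Every $\pi'\ll\pi_s$ lifts to some $\omega'$ with the same divergence and the same output. Therefore
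$$r(\pi_s)\ge R_1-(b+5)\delta\ge R_1-C-6\delta>0.$$
Lemma 3.1(c) now gives $I(\pi_s)\ge(b-1)\delta-o(1)$. Hence $I(\pi_s)+r(\pi_s)\ge R$ for large $n$.

Consider the test $\tau_s(\mathbf x,\mathbf y)=\Pr\{\mathbf y\in\mathcal D_U\mid\mathbf x_{U,s}=\mathbf x\}$. Its errors are $\mathrm EW^n_{\mathbf x_{U,s}}(\mathcal D_U^c)$ and $\mathrm EW^n_{\mathbf x_{U',s}}(\mathcal D_U)$. By (3.1), their averages with weights $w_s$ are at most $\mu+5\delta$ and $\lambda+5\delta+\Pr\{U=U'\}$. Each error region contains $(1,0)$ and $(0,1)$, and $\mu+\lambda<1$. So by convexity the distance from $(\mu,\lambda)$ to $\mathcal E_n(R)$ is $O(\delta)+o(1)$. Let $\delta\to0$. □

## 4 Single-letter formula

Put
$$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad L_\gamma(P,Q)=\int(dP-\gamma\,dQ)^++\int(dQ-\gamma\,dP)^+,$$
and write $h(x,x')=h(W_x,W_{x'})$. Both $h^2$ and $L_\gamma$ are jointly convex. Our Lindeberg condition is:

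**(L)** For each $\gamma>1$, $L_\gamma(W_x,W_{x'})=o(h^2(x,x'))$ uniformly as $h(x,x')\to0$.

For $B\subset\mathcal X$, let $M(B,\varepsilon)$ be the largest number of letters of $B$ at pairwise distances $h>\varepsilon$. We read $\log\log M$ as $0$ when $M\le2$.

**Definition 4.1** Let $\mathcal X$ be a metric space with open balls $B(x,a)$. The *lower entropy index* is
$$\underline\kappa(x)=\lim_{a\to0}\ \liminf_{\varepsilon\to0}\ 2\varepsilon^2\log\log M(B(x,a),\varepsilon).$$
The *upper entropy index* $\overline\kappa(x)$ is defined with $\limsup$. Both are upper semicontinuous.

**Theorem 4.1** Let $\mathcal X$ be a compact metric space, let $c$ be continuous, and let $x\mapsto W_x$ be continuous in variation. Assume (A) and (L). Then
$$\sup_{\mathrm Ec(X)\le\Gamma}\Big\{I(X;Y)+\frac{\mathrm E\underline\kappa(X)}{\Delta^2}\Big\}\le D(\mu,\lambda,\Gamma|W)\le\sup_{\mathrm Ec(X)\le\Gamma}\Big\{I(X;Y)+\frac{\mathrm E\overline\kappa(X)}{\Delta^2}\Big\}.$$
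In particular, equality holds throughout if $\underline\kappa=\overline\kappa$. The lower bound does not require compactness.

**Remark 4.1** Conditions (A) and (L) hold whenever $\mathcal X,\mathcal Y$ are compact and $W$ has a positive, jointly continuous density with respect to a distribution $\nu$. Indeed, (A) follows from uniform continuity of the log-density. By compactness, $h(x,x')\to0$ forces the likelihood ratio to tend to $1$ uniformly on the support of $\nu$, which gives (L).

Let $\mathcal G(\sigma)$ be the error region for testing $\mathcal N(\sigma,1)$ against $\mathcal N(0,1)$. It is closed, convex and increasing in $\sigma$. By the Neyman–Pearson lemma,
$$(\mu,\lambda)\in\mathcal G(\sigma)\iff\sigma\ge\Delta.\tag{4.1}$$
We use the following form of Le Cam's central limit theorem for experiments [16].

**Lemma 4.1** Let $P_k\ll Q_k$, $1\le k\le n$, form a triangular array. Suppose that $\sum_kh^2(P_k,Q_k)\to\sigma^2/4<\infty$, and that $\sum_kL_\gamma(P_k,Q_k)\to0$ for each $\gamma>1$. Then the error region of $\prod P_k$ against $\prod Q_k$ converges to $\mathcal G(\sigma)$ in Hausdorff distance.

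*Proof:* Under $Q_k$, the variable $\xi_k=\sqrt{dP_k/dQ_k}-1$ has $\mathrm E\xi_k^2=h^2(P_k,Q_k)=-2\mathrm E\xi_k$. If $|\xi_k|>\gamma-1$, the likelihood ratio lies outside $[\gamma^{-2},\gamma^2]$. Hence
$$\mathrm E\big[\xi_k^2;\ |\xi_k|>\gamma-1\big]\le\frac{\gamma}{\gamma-1}L_\gamma(P_k,Q_k).\tag{4.2}$$
By Lindeberg's theorem, the log-likelihood ratio $2\sum\xi_k-\sum\xi_k^2+o_P(1)$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Bayes risks are expectations of bounded continuous functions of it, so they converge as well. □

The key to the converse is the next lemma. It says that a cloud with small $\eta$, in a set with few $\varepsilon$-separated points, lies almost entirely within distance $\varepsilon/\sqrt2$ of its mean. The factor $\sqrt2$ is what makes the two bounds meet.

**Lemma 4.2** Assume (A) and (L), and fix $\delta>0$. Along a sequence of blocklengths, let $\pi$ be $n$-clouds with $r(\pi)\ge r_n+\delta$, where $r_n>0$. Suppose that the letters of cost at most $n\Gamma$ are divided into $O(n)$ cells $B$, and that numbers $\varepsilon_B=O(n^{-1/2})$, uniformly in $B$, satisfy
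$$M(B,\varepsilon_B)\le\exp e^{nr_n}.$$
Let $B(x)$ be the cell containing $x$. If $2\sum_k\varepsilon^2_{B(X_k)}\le\sigma^2$ with probability tending to one, then $\mathcal E(\pi)$ lies within $o(1)$ of $\mathcal G(\sigma)$.

*Proof:* Fix $k$ and write $V=V_k$. All estimates are uniform in $k$, and all letters lie in the support of $X_k$.

*Step 1.* Choose a maximal $\varepsilon_B$-separated set of letters in each cell. Let $G$ be a chosen letter in the cell of $X_k$, within $\varepsilon_{B(X_k)}$ of $X_k$. Then $H(G)\le e^{nr_n}+O(\log n)$. By Lemma 3.1(a), $I(G;Y_k)$ is exponentially small. Hence, outside an event of exponentially small probability, the law $V^G$ of $Y_k$ given $G$ satisfies $\|V^G-V\|\le n^{-2}$.

This law is a mixture of distributions within Hellinger distance $O(n^{-1/2})$ of $W_{X_k}$. By convexity and (L), outside that event $x=X_k$ satisfies
$$h^2(W_x,V)\le K_1/n,\qquad L_\gamma(W_x,V)=o(1/n)\quad(\forall\gamma>1),\tag{4.3}$$
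with a constant $K_1$. Call these letters *regular*.

*Step 2.* Fix $\theta>0$. Let $S$ be the set of regular letters with
$$h^2(W_x,V)>\tfrac12\varepsilon_{B(x)}^2+\theta/n.$$
Construct $G'$ as we constructed $G$, but using only letters of $S$, and give $G'$ a dummy value when $X_k\notin S$. Again $I(G';Y_k)$ is exponentially small.

Put $\xi_x=\sqrt{dW_x/dV}-1$. If $x\in S$ is assigned to $g\in S$, then
$$2\int\xi_x\xi_g\,dV=h^2(W_x,V)+h^2(W_g,V)-h^2(x,g)>\frac{2\theta}n.$$
Let $u_g=\xi_g1\{|\xi_g|\le\gamma-1\}$, where $\gamma-1=\min(1,\theta/(2K_1))$. By (4.2) and (4.3), $\int(\xi_g-u_g)^2dV=o(1/n)$. Therefore, for large $n$,
$$\int u_g\,d(W_x-V)=\int u_g(2\xi_x+\xi_x^2)\,dV\ge\frac{2\theta-o(1)-(\gamma-1)K_1}{n}\ge\frac\theta n.$$
Average over the $x$ assigned to $g$. Since $|u_g|\le1$, the law of $Y_k$ given $G'=g$ is at distance at least $\theta/(2n)$ from $V$. Pinsker's inequality gives
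$$I(G';Y_k)\ge\Pr\{X_k\in S\}\,\frac{\theta^2}{2n^2}.$$
Thus $\Pr\{X_k\in S\}$ is exponentially small.

*Step 3.* Take a union bound over $k$, and let $\theta\to0$ slowly. With probability tending to one, $\mathbf x=X^n$ satisfies
$$\sum_kh^2(W_{x_k},V_k)\le\sigma^2/4+o(1),\qquad\sum_kL_\gamma(W_{x_k},V_k)=o(1).$$
By Lemma 4.1, applied along subsequences, the error region of $W^n_{\mathbf x}$ against $\prod V_k$ is within $o(1)$ of $\mathcal G(\sigma)$, uniformly in these $\mathbf x$. By Lemma 3.1(b), we may replace $\prod V_k$ by $P_{Y^n}$. Every point of $\mathcal E(\pi)$ is an average over $\mathbf x$ of such error pairs, and $\mathcal G(\sigma)$ is convex. □

*Proof of Theorem 4.1, direct part:* By mixing with a cheap letter, and by the law of large numbers together with (2.1), it suffices to consider finitely supported $X$ with $\mathrm Ec(X)<\Gamma$. On its support choose finite numbers $\tilde\kappa(x)\ge0$, each of which is either zero or less than $\underline\kappa(x)$. We may assume that $r=\mathrm E\tilde\kappa(X)/\Delta^2>0$. Define $\varepsilon_x$ by $2\varepsilon_x^2=\tilde\kappa(x)/(nr)$.

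Let $a_n\to0$ slowly enough. If $\tilde\kappa(x)>0$, the ball $B(x,a_n)$ contains $\lceil\exp e^{nr}\rceil$ letters at pairwise distances greater than $\varepsilon_x$. Apply Lemma 3.2 to them, using (2.2) and the single value $t=e^{nr}/n$. This gives a distribution $\pi_x$ with atoms $O(1/n)$ and $\eta(\pi_x)\le ne^{-nr}$. If $\tilde\kappa(x)=0$, let $\pi_x$ be the point mass at $x$.

Take words $\mathbf x$ whose empirical distributions tend to $P_X$, and put $\pi=\prod_k\pi_{x_k}$. For large $n$ this is an $n$-cloud. By Lemma 3.1(d), $r(\pi)\ge r-o(1)$. By continuity and (2.1), $I(\pi)\ge I(X;Y)-o(1)$.

Let $P_k=P_{X_kY_k}$ and $Q_k=P_{X_k}\times V_k$, and let $X_k'$ be an independent copy of $X_k$. The mean minimizes the mean square distance in Hilbert space, so
$$h^2(P_k,Q_k)=\mathrm Eh^2(W_{X_k},V_k)\ge\tfrac12\mathrm Eh^2(X_k,X_k')\ge(1-o(1))\,\varepsilon_{x_k}^2/2.$$
Hence $\liminf\sum_kh^2(P_k,Q_k)\ge\Delta^2/4$. By convexity and (L),
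$$L_\gamma(P_k,Q_k)\le\mathrm EL_\gamma(W_{X_k},W_{X_k'})=o(h^2(P_k,Q_k)).$$

On a subsequence where $\sum_kh^2(P_k,Q_k)$ converges, Lemma 4.1 and (4.1) show that $\mathcal E(\pi)$ approaches $(\mu,\lambda)$. On a subsequence where the sum tends to infinity, the two product measures are asymptotically singular, and the same conclusion holds. Theorem 3.1(i) and $D\ge C$ now give $D(\mu,\lambda,\Gamma|W)\ge I(X;Y)+r$. Let $\tilde\kappa\uparrow\underline\kappa$. □

*Proof of Theorem 4.1, converse part:* Denote the upper bound by $F(\Gamma)$. If $\overline\kappa$ is infinite somewhere, then $F(\Gamma)=\infty$. Otherwise $\overline\kappa$ is bounded, and $F$ is finite and concave, hence continuous at $\Gamma$.

Let $R=F(\Gamma)+\rho$ with $\rho>0$. Choose $0<\delta\le\Delta^2\rho/4$ such that $F(\Gamma+\delta)+5\delta\le R-\rho/2$, and take a $\delta$-quantizer. By compactness, $\mathcal X$ divides into finitely many cells $B_l$, each contained in a small ball about a point $z_l$, with two properties:

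* $\limsup_{\varepsilon\to0}2\varepsilon^2\log\log M(B_l,\varepsilon)<\overline\kappa(z_l)+\delta$.
* Replacing each letter of a word by the corresponding $z_l$ changes $J$, and the cost per letter, by at most $\delta$.

Consider any $n$-clouds with $I(\pi)+r(\pi)\ge R$. Put
$$r_n=R-I(\pi)-\delta\in[4\delta,R],\qquad2\varepsilon_{B_l}^2=\frac{\overline\kappa(z_l)+\delta}{nr_n}.$$
The packing hypothesis of Lemma 4.2 holds for large $n$.

Let $\tilde X^n$ be $X^n$ after the replacement. By Lemma 3.1(c), $J(\tilde X^n)\ge I(\pi)-3\delta$ with probability tending to one. On that event, the definition of $F$, applied to the empirical distribution of $\tilde X^n$, gives
$$\frac1n\sum_k\overline\kappa(\tilde X_k)\le\Delta^2\big(F(\Gamma+\delta)-I(\pi)+3\delta\big)\le\Delta^2(r_n-\rho/2).$$
It follows that
$$2\sum_k\varepsilon^2_{B(X_k)}\le\Delta^2\Big(1-\frac\rho{4R}\Big)=:\sigma^2<\Delta^2.$$
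By Lemma 4.2 and convexity, $\mathcal E_n(R)$ lies within $o(1)$ of $\mathcal G(\sigma)$. By (4.1) and Theorem 3.1(ii), $D(\mu,\lambda,\Gamma|W)\le R$. □

## 5 Channels with input power constraint

### 5.1 Additive noise channels

Let $\mathcal X=\mathcal Y=\mathbf R$, $Y=X+Z$, $c(x)=x^2$, and $\Gamma=P>0$. Here no assumption on the existence of a limit is needed.

**Theorem 5.1** Let $Z$ have finite variance and density $f=e^{u+v}$, where $u$ has a Lipschitz derivative and $v$ is uniformly continuous. Put
$$\kappa=\liminf_{\varepsilon\to0}2\varepsilon^2\log\log M([0,1],\varepsilon)\in[0,\infty].$$
Then
$$D(\mu,\lambda,P|W)=C(P)+\frac{\kappa}{\big(\Phi^{-1}(1-\mu)+\Phi^{-1}(1-\lambda)\big)^2}.$$

*Proof:* For $|t|\le1$ we have
$$|\log f(z+t)-\log f(z)|\le O(|t|(1+|z|))+o(1),\tag{5.1}$$
where the last term is bounded and tends to $0$ with $t$, uniformly in $z$.

*Condition (L).* The function $h(t)=h(x,x+t)$ is even, continuous and subadditive. It is positive for $t\ne0$ and tends to $\sqrt2$ at infinity. Hence $h(t)$ is at least a constant times $\min(|t|,1)$. By (5.1), for small $t$ the ratio $f(z+t)/f(z)$ leaves $[1/\gamma,\gamma]$ only where $|z|$ exceeds a constant times $1/|t|$. Since $Z$ has finite variance, $L_\gamma=o(t^2)=o(h^2(t))$.

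*Condition (A).* By (5.1), $f(z)=O(1+|z|)$, so $Z$ has finite differential entropy. With $\nu$ the Cauchy law, $D(W_x\|\nu)$ is continuous in $x$ and is $O(\log(2+|x|))$. This gives the required bound for large $|x|$, whatever the partition. Along refining interval partitions that generate the Borel sets, the continuous functions $D(W_x\|\hat W_x)$ decrease to $0$. Dini's theorem handles bounded $x$.

*Direct part.* By translation invariance, $\underline\kappa(x)=\kappa$ for all $x$. Use the lower bound of Theorem 4.1.

*Converse part.* Let $\kappa<\infty$ and $R>C+\kappa/\Delta^2$. Choose $\delta>0$ so that $r=R-C-\delta>0$ and $(\kappa+\delta)/r<\Delta^2$. There are $\varepsilon_j\to0$ with $2\varepsilon_j^2\log\log M([0,1],\varepsilon_j)\le\kappa+\delta$. Put
$$n_j=\Big\lceil\frac{\kappa+\delta}{2r\varepsilon_j^2}\Big\rceil.$$
Every cloud with $I(\pi)+r(\pi)\ge R$ has $r(\pi)\ge r+\delta$. Apply Lemma 4.2 along $n_j$, with unit intervals as cells and $\varepsilon_B=\varepsilon_j$. Since $2n_j\varepsilon_j^2\to(\kappa+\delta)/r<\Delta^2$, the sets $\mathcal E_{n_j}(R)$ stay away from $(\mu,\lambda)$. Theorem 3.1(ii) finishes the proof. □

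Combining this with Corollary 2.1, we obtain a necessary and sufficient condition.

**Corollary 5.1** For the channels of Theorem 5.1, $D(\mu,\lambda,P|W)=C(P)$ if and only if $\kappa=0$. If $\kappa>0$, the identification capacity strictly exceeds the resolvability, so the conclusion of [4, Lemma 6.2] fails.

**Example 5.1** Let $\varphi$ be the standard normal density, $0<a<1$ and $b>0$. Put $\vartheta(z)=\exp\exp(b|z|^{-3})$ and
$$f(z)=\varphi(z)\,[1+a\sin z\,\sin\vartheta(z)],\qquad f(0)=\varphi(0).$$
The perturbation is odd and uniformly continuous, so $f$ is a density covered by Theorem 5.1. We claim that
$$\kappa=a^2b\,\varphi(0)/3.$$
Thus every $\kappa\in(0,\infty)$ occurs with $f/\varphi$ uniformly as close to $1$ as we please.

To prove the claim, let $t\downarrow0$ and $\ell=\log\log(1/t)$. Fix a small $\epsilon>0$ and define $z_\pm$ by $z_\pm^3=b/((1\mp\epsilon)\ell)$. For $|z|\ge z_+$ we have $|\vartheta'(z)|\le t^{-o(1)}$. So the range $|z|\ge z_++t$ contributes only $t^{2-o(1)}$ to $h^2(t)$. On the remaining range,
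$$\sqrt{f(z+t)}-\sqrt{f(z)}=\tfrac12a\sqrt{\varphi(0)}\,z\,[\sin\vartheta(z+t)-\sin\vartheta(z)]+O(z^2+t).$$
The error term contributes $o(1/\ell)$, and the part with $|z|\ge z_-$ contributes $O(\epsilon/\ell)$.

On $(0,z_-]$, the square of the bracket equals $1$ plus multiples of the cosines of $2\vartheta(z)$, $2\vartheta(z+t)$ and $\vartheta(z+t)\pm\vartheta(z)$. The derivatives of $\vartheta$ alternate in sign, so these phases have monotone derivatives. These derivatives have modulus at least $1/t$, because $|\vartheta'|$ and $\vartheta''$ are at least $\vartheta\ge t^{-2}$ on $(0,z_-+t]$. Integration by parts shows that the oscillatory terms contribute $O(t)$. Negative $z$ are treated in the same way.

The main term is therefore $\frac14a^2\varphi(0)\cdot\frac23z_-^3$. Letting $\epsilon\to0$,
$$2h^2(t)\log\log(1/t)\to a^2b\,\varphi(0)/3.$$
Comparison with equally spaced grids in $[0,1]$ shows that $2\varepsilon^2\log\log M([0,1],\varepsilon)$ has the same limit. □

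### 5.2 Parallel Gaussian channels

The excess over $C$ can also come from dimension, with bounded Fisher information. Let $\mathcal X=\ell^2$, $c(x)=\|x\|^2$, and $Y_i=x_i+Z_i$ for $i\ge1$. The $Z_i\sim\mathcal N(0,N_i)$ are independent, and
$$0<N_1\le N_2\le\cdots,\qquad\frac{\log i}{N_i}\to\kappa\in(0,\infty).$$
Then $C(P)=\frac12\sum_i\log^+(A_P/N_i)$, where the water level $A_P$ solves $\sum_i(A_P-N_i)^+=P$.

**Theorem 5.2** For this channel and every $P>0$,
$$D(\mu,\lambda,P|W)=\max_{0\le P_1\le P}\Big\{C(P_1)+\frac{\kappa(P-P_1)}{\Delta^2}\Big\}.\tag{5.2}$$

*Proof:* For (A), use the quantizers of Section 5.1 on the first $i_0$ coordinates, and take $\nu$ to be the noise law on the others. The latter contribute at most $\|x\|^2/(2N_{i_0})$. Thus (A) holds, with partitions that depend on finitely many coordinates.

*Direct part.* Fix $P_1<P$ and $0<r<\kappa(P-P_1)/\Delta^2$. Take $X$ with finitely many values, finitely many nonzero coordinates, power at most $P_1$, and $I(X;Y)$ close to $C(P_1)$. Take words whose empirical distributions tend to $P_X$.

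Put $m=\lceil e^{nr}\rceil$. In the first letter, set coordinate $i$ to $S_i\Delta\sqrt{N_i/m}$ for $m<i\le2m$, where the $S_i$ are independent uniform signs. This costs at most $\Delta^2N_{2m}=n\Delta^2r/\kappa+o(n)$. So we have defined an $n$-cloud $\pi$, and $I(\pi)\ge I(X;Y)-o(1)$.

Consider one sign, with normalized amplitude $s=\Delta/\sqrt m$. Giving it mean $\theta$ produces input divergence at least $\theta^2/2$. The output density is multiplied by $1+\theta\tanh(sy)$, so the output divergence is at most $\theta^2s^2(1+s^2)$. By Lemma 3.1(d), $\eta(\pi)=O(1/m)$.

The statistic $m^{-1/2}\sum_iS_iY_i/\sqrt{N_i}$ is $\mathcal N(\Delta,1)$ under the joint law, and converges to $\mathcal N(0,1)$ under the product law. Apply (4.1) and Theorem 3.1(i).

*Converse part.* Let $R$ exceed (5.2). Choose $\sigma<\Delta$ and $\delta>0$ such that
$$R>C(P_1)+\kappa(P-P_1)/\sigma^2+3\delta\qquad(0\le P_1\le P).\tag{5.3}$$
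Take $n$-clouds with $I(\pi)+r(\pi)\ge R$, and put $r=R-I(\pi)\in(3\delta,R]$. Let $U=(X_{k,i}/\sqrt{N_i})_{k,i}$ be the normalized input, and $\tilde U=U-\mathrm EU$.

For a unit vector $e$, put $g=\langle e,\tilde U\rangle$ and $v=\mathrm Eg^2$. Taking $\pi'=(1+sg)\pi$ with $s\to0$ gives $\mathrm E(\mathrm E[g|Y^n])^2\le\eta(\pi)v$. The receiver observes $g$ in unit Gaussian noise, so the left side is at least $v^2/(1+v)$. Hence, for large $n$,
$$\mathrm E\langle e,\tilde U\rangle^2\le2e^{-nr}\qquad(\|e\|=1).\tag{5.4}$$

Call the coordinates $i\le m=\lfloor e^{n(r-\delta)}\rfloor$ *low* and the others *high*. Then $N_m=(1+o(1))\,n(r-\delta)/\kappa$. By (5.4),
$$\mathrm E\|X^{\rm lo}-\mathrm EX^{\rm lo}\|^2\le2nmN_me^{-nr}\to0.$$
Define $P_1$ by $nP_1=\|\mathrm EX^{\rm lo}\|^2$. For large $n$, a fixed $\delta$-quantizer sees only low coordinates. So Lemma 3.1(c) gives $I(\pi)\le C(P_1)+2\delta$, and (5.3) gives $\kappa(P-P_1)\le\sigma^2(r-\delta)$.

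By the power constraint, with probability tending to one,
$$\|U^{\rm hi}\|^2\le\frac{nP-\|X^{\rm lo}\|^2}{N_m}\le\sigma^2+o(1).$$
By (5.4), both $\tilde U^{\rm lo}$ and $\langle\mathrm EU^{\rm hi},\tilde U\rangle$ tend to $0$ in probability. Expanding the square, we obtain $\|\tilde U\|\le\sigma+o(1)$ with probability tending to one.

Condition on this event, and let $\tilde U'$ be an independent copy under the conditional law. The $\chi^2$-divergence of the conditional output from $W^n_{\mathrm EX^n}$ is $\mathrm E\exp\langle\tilde U,\tilde U'\rangle-1$. The exponent is bounded, and by (5.4) it tends to $0$ in mean square. Therefore $\|P_{Y^n}-W^n_{\mathrm EX^n}\|\to0$.

For each value of $X^n$, the error region of $W^n_{X^n}$ against $W^n_{\mathrm EX^n}$ is exactly $\mathcal G(\|\tilde U\|)$. Thus $\mathcal E_n(R)$ lies within $o(1)$ of $\mathcal G(\sigma)$, and Theorem 3.1(ii) applies. □

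Since $C'(P_1)=1/(2A_{P_1})$, the maximization in (5.2) can be carried out.

**Corollary 5.2** For the channel of Theorem 5.2, put $A=\min\{A_P,\ \Delta^2/(2\kappa)\}$. Then
$$D(\mu,\lambda,P|W)=\frac12\sum_i\log^+\frac A{N_i}+\frac{\kappa}{\Delta^2}\Big(P-\sum_i(A-N_i)^+\Big).$$
In particular, $D(\mu,\lambda,P|W)=C(P)$ if and only if $\Phi^{-1}(1-\mu)+\Phi^{-1}(1-\lambda)\ge\sqrt{2\kappa A_P}$.

The two capacities of this channel therefore agree up to a critical curve in the $(\mu,\lambda)$-plane. Beyond it, the optimal code stops filling at the level $\Delta^2/(2\kappa)$ and spends the remaining power on the tag.

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inform. Theory*, vol. 35, pp. 15–29, 1989.

[2] T. S. Han and S. Verdú, "New results in the theory of identification via channels," *IEEE Trans. Inform. Theory*, vol. 38, pp. 14–25, 1992.

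[3] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, pp. 752–772, 1993.

[4] T. S. Han, "The identification capacity and resolvability of channels with input cost constraint," arXiv:math/0005073, 2000.

[5] M. V. Burnashev, "On identification capacity of infinite alphabets or continuous-time channels," *IEEE Trans. Inform. Theory*, vol. 46, pp. 2407–2414, 2000.

[6] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1562–1575, 2006.

[7] S. Watanabe, "Minimax converse for identification via channels," arXiv:2011.14741, 2020.

[8] Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan and Z. Ma, "Second-order identification capacity of AWGN channels," arXiv:2404.13685, 2024.

[9] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," arXiv:2402.09117, 2024.

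[10] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.

[11] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, pp. 216–230, 1982.

[12] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, pp. 737–755, 2020.

[13] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[14] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: a discovery of new capacity formulas," *IEEE Trans. Inform. Theory*, vol. 35, pp. 30–36, 1989.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. 32, pp. 445–446, 1986.

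[16] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, New York, 2000.
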